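\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ddsp}{\textnormal{\textsc{dd-SP}}}
\DeclareMathOperator{\supp}{supp}

\title{A Trichotomy for the Approximability of Deepest-Descent\\ Circuit Steps in Block-Structured Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deepest-descent step (dd-step) in a linear program (LP) with $n$ variables can be approximated within a factor of $n$, but not within $n^{1-\epsilon}$ unless $\PP=\NP$. Borgwardt, Brand, Feldmann and Kouteck\'y, who proved this, asked which structured LPs admit a logarithmic or constant ratio, and whether $n$-fold LPs admit a ratio polynomial in the block size.

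We classify all block structures, that is, all classes of block sparsity patterns, for LPs in equality form with bounded variables and arbitrary rational coefficients. Unless $\PP=\NP$, each structure behaves in exactly one of three ways for all constant block sizes $k\ge8$: dd-steps are computable exactly, or they admit a constant ratio but no approximation scheme, or they admit no $n^{1-\epsilon}$-approximation. Four explicit families of subgraphs decide the case. Assuming $\mathsf{FPT}\neq\mathsf{W[1]}$, we also characterize the structures that admit a ratio polynomial in $k$ when $k$ is part of the input. These include $n$-fold LPs, with an essentially optimal ratio of $(k+1)^2$.
\end{abstract}

\section{Introduction}

Throughout, a linear program has the form
\begin{equation}\tag{LP}\label{LP}
\min\{c^Tx : Ax=b,\ l\le x\le u\},
\end{equation}
with $n$ variables, rational data and finite bounds. Circuit augmentation methods solve \eqref{LP} by moving from one feasible point to the next along the following directions.

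\begin{definition}
A \emph{circuit} of $A$ is a nonzero vector in $\ker(A)$ of inclusion-minimal support. A \emph{step} from a feasible point $x^0$ is a vector $y$ that is zero or a circuit, and for which $x^0+y$ is feasible. Its \emph{profit} is $-c^Ty$. A \emph{deepest-descent step} (dd-step) is a step of maximum profit.
\end{definition}

Each dd-step closes at least a $1/n$ fraction of the optimality gap \cite{DHL}, so few of them are needed to get close to an optimum. The difficulty lies in finding one.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textsc{Deepest-Descent Step Problem} (\ddsp)\\[2pt]
\emph{Input:} An instance of \eqref{LP} and a feasible point $x^0$.\\
\emph{Find:} A dd-step from $x^0$.}}
\end{center}

An $\alpha$-approximation returns a step with at least $1/\alpha$ times the maximum profit. De Loera, Kafer and Sanit\`a \cite{DKS} proved that \ddsp{} is $\NP$-hard. Borgwardt, Brand, Feldmann and Kouteck\'y \cite{BBFK} gave an $n$-approximation and showed that a ratio of $n^{1-\epsilon}$ is $\NP$-hard to achieve. They asked for natural classes of LPs on which a logarithmic or constant ratio is possible, and proposed structurally restricted LPs as candidates. Specifically, they asked for a ratio polynomial in the block size for $n$-fold LPs.

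There are many block structures besides $n$-fold ones: two-stage and multi-stage stochastic programs, tree-fold and 4-block programs, staircase programs, and their combinations. We treat all of them at once.

\begin{definition}
Suppose that the rows and the columns of $A$ are each partitioned into groups. The \emph{block graph} is bipartite, with a \emph{row vertex} for each group of rows and a \emph{column vertex} for each group of columns. Two vertices are adjacent if the corresponding block of $A$ is nonzero.

A \emph{block structure} is an arbitrary class $\GG$ of bipartite graphs with designated row and column sides. We write $\ddsp(\GG,k)$ for \ddsp{} on instances that come with a partition into groups of size at most $k$ whose block graph is a subgraph of a member of $\GG$, with sides respected.
\end{definition}

The nonzero blocks are arbitrary and may differ from one another. Our question is how the approximability of $\ddsp(\GG,k)$ depends on $\GG$.

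\subsection{Our Contribution}

The answers are expressed through the following subgraphs.

\begin{definition}\label{def:obstructions}
Let $t$ be a positive integer.
\begin{itemize}
\item A \emph{$t$-path} is a path on $t$ vertices.
\item A \emph{$t$-spider} consists of a column vertex, its \emph{center}, and $t$ paths of length two, its \emph{legs}, that start at the center and are otherwise disjoint.
\item A \emph{$t$-spindle} consists of a column vertex and a row vertex, its \emph{poles}, joined by $t$ internally disjoint paths of length at least three.
\item A \emph{$t$-bouquet} consists of a column vertex $\omega$ and $t$ disjoint connected subgraphs that avoid $\omega$. Each of them is adjacent to $\omega$ and, together with $\omega$, contains a $t$-spindle.
\item A \emph{loaded $t$-spindle} consists of a column vertex $\omega$, a row vertex $\rho$, and $t$ disjoint connected subgraphs that avoid both. Each of them is adjacent to $\omega$ and to $\rho$ and contains a $t$-spider.
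\end{itemize}
We say that $\GG$ \emph{has paths} if, for every $t$, some member of $\GG$ contains a $t$-path as a subgraph. The same convention applies to the other four families.
\end{definition}

Our main result is a classification that makes no assumption on $\GG$.

\begin{theorem}\label{thm:main}
Let $\GG$ be a block structure.
\begin{enumerate}
\item[(a)] If $\GG$ has neither paths nor spindles, then $\ddsp(\GG,k)$ is solvable exactly in polynomial time for every fixed $k$.
\item[(b)] Suppose that $\GG$ has spindles, but no paths, bouquets or loaded spindles. There is a constant $C=C(\GG)$ such that $\ddsp(\GG,k)$ has a polynomial-time $(2k)^C$-approximation for every fixed $k$. For $k\ge7$, no constant ratio below $k\lfloor (k-3)/4\rfloor$ is achievable in polynomial time, unless $\PP=\NP$.
\item[(c)] If $\GG$ has paths, bouquets or loaded spindles, and $k\ge8$, then $\ddsp(\GG,k)$ has no polynomial-time $O(n^{1-\epsilon})$-approximation for any $\epsilon>0$, unless $\PP=\NP$.
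\end{enumerate}
\end{theorem}

In particular, for $k\ge8$ there is no block structure on which the best ratio is logarithmic, unless $\PP=\NP$. Either a constant ratio is possible, or the general $n$-approximation is essentially optimal.

In (a) and (b), the degree of the running time grows with $k$. Our second result determines when this can be avoided.

\begin{theorem}\label{thm:uniform}
Let $\GG$ be a block structure, and let $k$ be part of the input.
\begin{enumerate}
\item[(a)] If $\GG$ has neither paths nor spiders, then $\ddsp(\GG,k)$ has a polynomial-time $(2k)^{C}$-approximation for some constant $C=C(\GG)$.
\item[(b)] Otherwise, it has no $O(n^{1-\epsilon})$-approximation in time $f(k)$ times a polynomial in the input size, for any $\epsilon>0$ and any computable $f$, unless $\mathsf{FPT}=\mathsf{W[1]}$.
\end{enumerate}
\end{theorem}

For two standard structures we also determine the exponent. An \emph{$n$-fold} matrix is block diagonal apart from one group of linking rows; here ``$n$-fold'' is only a name. A \emph{4-block} matrix additionally has one group of linking columns.

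\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] On $n$-fold LPs with $r$ linking rows and at most $s$ rows per diagonal block, \ddsp{} has a polynomial-time $(r+1)(s+1)$-approximation, with $r$ and $s$ part of the input. If the block size $k$ is part of the input, there is no polynomial-time $O(k^{2-\epsilon})$-approximation for any $\epsilon>0$, unless $\PP=\NP$.
\item[(b)] On 4-block LPs of fixed block size $k$, \ddsp{} has a polynomial-time $(3k^2+4k)$-approximation. Unless $\PP=\NP$, the best achievable ratio is $\Theta(k^2)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists some consequences. For example, adding one group of global constraints to a two-stage stochastic program costs a constant factor, whereas adding it to a three-stage program costs a factor of $n^{1-\epsilon}$. All our lower bounds use the freedom to choose large coefficients.

\begin{table}[ht]
\centering\small
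\begin{tabular}{llll}
\hline
Structure & Deciding family & Ratio, $k\ge8$ fixed & Ratio, $k$ in the input\\
\hline
$n$-fold, tree-fold & none & $1$ & polynomial in $k$\\
two-stage, multi-stage & spiders & $1$ & no $n^{1-\epsilon}$\\
4-block & spindles & $\Theta(k^2)$ & no $n^{1-\epsilon}$\\
two-stage with 4-block scenarios & bouquets & no $n^{1-\epsilon}$ & no $n^{1-\epsilon}$\\
three-stage with global rows & loaded spindles & no $n^{1-\epsilon}$ & no $n^{1-\epsilon}$\\
staircase & paths & no $n^{1-\epsilon}$ & no $n^{1-\epsilon}$\\
\hline
\end{tabular}
\caption{Polynomial-time approximability of \ddsp, under the complexity assumptions of Theorems~\ref{thm:main}--\ref{thm:sharp}. Tree-fold and multi-stage programs have a fixed number of levels.}\label{tab}
\end{table}

\subsection{Connections to Previous Work}

The closest work is \cite{BBFK}. Its lower bound is inherited from the longest directed cycle problem. That problem is easy on graphs of bounded treewidth, so the reduction says nothing about staircase or hierarchical programs. Our lower bounds have a different source. Support-minimality prevents two parallel variables from being used together, and this lets a circuit compute the function $\max\{0,\cdot\}$. From \cite{BBFK} we use the following form of the $n$-approximation, obtained by applying it to a column submatrix.

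\begin{proposition}[{\cite[proof of Lemma 2]{BBFK}}]\label{prop:nullity}
Let $S$ be a set of columns of $A$ of nullity at most $\nu$, where $\nu\ge1$. In polynomial time one can find a step whose profit is at least $1/\nu$ times the maximum of $-c^Ty$ over all $y$ supported in $S$ for which $x^0+y$ is feasible.
\end{proposition}

The algorithm behind Theorems~\ref{thm:uniform}(a) and \ref{thm:sharp}(a) is Wallacher's minimum-ratio rule, whose convergence for LPs is analyzed in \cite{MS,DKNV}. What we add is the comparison with a dd-step on block structures and the matching lower bounds.

For Theorem~\ref{thm:main}(b) we convexify each block separately and argue that few blocks become fractional. This is the Shapley--Folkman principle \cite{Starr}, and convexified blocks also appear in integer programming \cite{CEHRW}. In our setting the convexification depends on unknown values of linking variables. We handle these through the following standard result.

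\begin{proposition}[{\cite[Chapter 13]{BPR}}]\label{prop:signs}
Fix $d$. Given polynomials in $d$ variables with rational coefficients, the sign vectors that they attain on $\R^d$ can be listed in time polynomial in their number, degrees and encoding length.
\end{proposition}

\subsection{Related Work}

Much recent work concerns the number of circuit steps rather than the cost of one step. Dadush, Kober and Koh \cite{DKK} relate this number to straight line complexity, and Natura \cite{Natura} proves a strongly polynomial bound on the circuit diameter.

Block structures are studied mostly in integer programming; see \cite{EHKKLO} for the general theory and \cite{KLL} for 4-block programs. There, too, mixing linking rows with linking columns causes hardness, as shown for bounded incidence treedepth in \cite{EGKOPW}. For 4-block integer programs with large coefficients, hardness is shown in \cite{CCZ}. In our problem there are no integer variables, and all discreteness comes from the requirement that the step be a circuit.

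\subsection{Outline}

Section~\ref{sec:exact} gives the exact algorithm. Section~\ref{sec:approx} gives the approximation algorithms and the structural lemmas they need. Section~\ref{sec:hard} contains the lower bounds, and Section~\ref{sec:open} lists open problems.

\section{Efficiency of \ddsp{} without paths and spindles}\label{sec:exact}

We write $G$ for the block graph, $p=-c$ for the profit vector, and $Q=\{y: l-x^0\le y\le u-x^0\}$ for the box of admissible moves. Note that $0\in Q$. The rows and columns \emph{of} a vertex set are those in its groups. For vertex sets $X$ and $K$, the matrix $A_{X,K}$ consists of the rows of $X$ and the columns of $K$. A set of columns is \emph{independent} if it is linearly independent in $A$.

Let $K$ and $X$ be disjoint vertex sets such that all neighbors of $K$ outside $K$ lie in $X$. A \emph{partial solution} for $(K,X)$ is a pair $(z,y)$, indexed by the columns of $X$ and of $K$, with
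\[
A_{K,X}z+A_{K,K}y=0 .
\]
It is \emph{feasible} if $y$ respects the bounds of $Q$. Its support and profit are those of $y$, and its \emph{trace} is $(z,A_{X,K}y)$. For a set $S$ of columns of $K$, let $W(S)$ be the linear space of traces of all partial solutions supported in $S$. If $S$ is independent, such a partial solution is a linear function of its trace, since trace zero means that $y\in\ker(A)$.

A family $\FF$ of independent sets of columns of $K$ is \emph{representative} for $(K,X)$ if the following holds. For every feasible partial solution with independent support $S$, there is a set $S'\in\FF$ such that
\begin{enumerate}
\item[(R1)] $S'$ supports a feasible partial solution with the same trace and at least the same profit, and
\item[(R2)] $W(S')\subseteq W(S)$.
\end{enumerate}
Condition (R2) will guarantee that replacing $S$ by $S'$ preserves support-minimality.

\begin{lemma}\label{lem:rep}
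Fix $t$, $k$ and a bound on $|X|$. If $G[K\cup X]$ contains neither a $t$-path nor a $t$-spindle, then a representative family for $(K,X)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
A depth-first search forest of $G[K]$ has fewer than $t$ levels, and we recurse on this forest. For $K=\emptyset$, take $\FF=\{\emptyset\}$. Each of the two operations below increases the family sizes polynomially, and $X$ grows by fewer than $t$ vertices along any branch. Hence the total time is polynomial. Dependent sets are always discarded from the families.

\emph{Removing a root.} Let $K$ be the vertex set of a tree with root $v$, and let $\FF'$ be representative for $(K-v,X+v)$. Let $\FF$ consist of the sets $T\cup S'$, where $S'\in\FF'$ and $T$ is any set of columns of $v$. If $v$ is a row vertex, then $T=\emptyset$.

A partial solution for $(K,X)$ is also one for $(K-v,X+v)$. Call its trace in the latter sense the \emph{long trace}. The long trace determines the trace for $(K,X)$, the values on the columns of $v$, and whether the rows of $v$ are satisfied.

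Given a feasible partial solution with independent support $S$, let $T$ be the part of $S$ in $v$, and let $S'\in\FF'$ represent the rest. Then $T\cup S'$ satisfies (R1). By (R2) for $S'$, every partial solution supported in $T\cup S'$ has the same long trace as one supported in $S$. This gives (R2) for $T\cup S'$. If the first of these solutions has trace zero, the second vanishes, because $S$ is independent. The long trace is then zero, so the first vanishes as well. Thus $T\cup S'$ is independent.

\emph{Joining components.} Let $K_1,\dots,K_m$ be the components of $G[K]$, and let $\FF_j$ be representative for $(K_j,X)$. A component is of \emph{row type} if it is adjacent to no column vertex of $X$. Otherwise it is of \emph{column type} if it is adjacent to no row vertex of $X$, and \emph{mixed} in the remaining case.

Consider a feasible partial solution $(z,y)$ with independent support $S$, and let $y_j$ and $S_j$ be the parts in $K_j$. We declare the following components \emph{special}.
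\begin{itemize}
\item All mixed components. There are at most $t|X|^2$ of them, since $t$ components adjacent to the same column vertex and the same row vertex yield a $t$-spindle.
\item All row-type components with $y_j\ne0$. For these, $A_{K_j,K_j}y_j=0$. As $S$ is independent, the vectors $A_{X,K_j}y_j$ are linearly independent, so there are at most $k|X|$ of them.
\item At most $k|X|$ column-type components, chosen as follows. For every column-type component, $W(S_j)=U_j\times\{0\}$ for a subspace $U_j$ of a space of dimension at most $k|X|$. Choose components whose subspaces already intersect in $\bigcap_jU_j$.
\end{itemize}
For a special component, let $S'_j\in\FF_j$ represent $(z,y_j)$. For any other row-type component, let $S'_j=\emptyset$. For any other column-type component, let $S'_j$ be the member of $\FF_j$ that supports the most profitable feasible partial solution with trace $(z,0)$, with ties broken in a fixed order. Such a member exists, and its solution is at least as profitable as $y_j$. Hence $S'=\bigcup_jS'_j$ satisfies (R1).

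Now let $(z',y')$ be any partial solution supported in $S'$. By (R2) for the special column-type components, $z'$ lies in every $U_j$. Therefore, in every component, $(z',y'_j)$ has the same trace as a partial solution supported in $S_j$. Combining these proves (R2). If $(z',y')$ has trace zero, the combined solution vanishes because $S$ is independent. Then each $(z',y'_j)$ has trace zero, and so $y'=0$. Thus $S'$ is independent.

It remains to list all sets $S'$ that arise in this way. There are polynomially many choices for the special components and their sets. For a column-type component and a member of $\FF_j$, feasibility at $z$ is expressed by linear equations and inequalities in $z$, and the profit is linear in $z$. So the remaining choices depend only on the signs of polynomially many affine functions of $z$. Since $z$ has bounded dimension, Proposition~\ref{prop:signs} lists them.
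\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $y^*\neq0$ be a dd-step. By trying all possibilities, we may assume that we know a column vertex $v$ on which $y^*$ is nonzero, and the part $T$ of $\supp(y^*)$ in $v$. The remaining support $S$ is independent. Apply Lemma~\ref{lem:rep} with $X=\{v\}$ and $K=V(G)-v$, and let $S'$ represent the partial solution given by $y^*$.

By (R1), the set $T\cup S'$ supports a vector in $\ker(A)\cap Q$ of profit at least $p^Ty^*$. A kernel vector supported in $T\cup S'$ is determined by its values on $T$, since $S'$ is independent. By (R2), these values are also those of a kernel vector supported in $T\cup S$, which is a multiple of $y^*$. So $T\cup S'$ has nullity one, and Proposition~\ref{prop:nullity} finds a dd-step.
\end{proof}

\section{$k^{O(1)}$-Approximability of \ddsp}\label{sec:approx}

We start with two facts that drive all structural arguments. Given a circuit $y$, a column vertex is \emph{active} if $y$ is nonzero on it, and a vertex set is active if it contains an active vertex. By support-minimality, all active vertices lie in one component of $G$.

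\begin{lemma}\label{lem:tough}
Let $y$ be a circuit, and let $X$ be a vertex set with $r$ rows in total. Call a component $K$ of $G-X$ \emph{dependent} if the columns of $A_{K,K}$ in $\supp(y)$ are linearly dependent. At most $r+1$ components are dependent. In particular, at most $r+1$ active components are adjacent to no column vertex of $X$.
\end{lemma}

\begin{proof}
Each dependent component carries a nonzero vector, supported in $\supp(y)$, that is annihilated by all rows outside $X$. Suppose there are $r+2$ such components. Then a nontrivial combination of the first $r+1$ vectors lies in $\ker(A)$, and its support is a proper subset of $\supp(y)$, a contradiction. An active component $K$ adjacent to no column vertex of $X$ satisfies $A_{K,K}y_K=0$, so it is dependent.
\end{proof}

For the rest of this section, $t\ge2$ is a constant such that $G$ contains no $t$-path. We write $D(N)=(2^tN)^t$.

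\begin{lemma}\label{lem:sunflower}
Let $Z$ be a set of at least $D(N)$ vertices in a connected graph $H$ without a $t$-path. There is a nonempty set $B$ of fewer than $t$ vertices such that $N$ components of $H-B$ each meet $Z$ and are each adjacent to every vertex of $B$.
\end{lemma}

\begin{proof}
A depth-first search tree of $H$ has fewer than $t$ levels. So some vertex $v$ has at least $2^tN$ children whose subtrees meet $Z$. The neighborhood of each such subtree contains $v$ and lies on the path from $v$ to the root. Hence $N$ of the subtrees have the same neighborhood $B$.
\end{proof}

\subsection{Structures without spiders}

\begin{lemma}\label{lem:ratio}
There is a polynomial-time algorithm that, on every instance of \ddsp, finds a step of profit at least $p^Ty^*/|\supp(y^*)|$ for every nonzero step $y^*$.
\end{lemma}

\begin{proof}
For a vector $y$, let $\gamma_i(y)$ be the least $\gamma\ge0$ with $\gamma(l_i-x^0_i)\le y_i\le\gamma(u_i-x^0_i)$, or $\infty$ if there is none. Put $\gamma(y)=\sum_i\gamma_i(y)$. Maximizing $p^Ty$ subject to $Ay=0$ and $\gamma(y)\le1$ is a linear program. The vector $y^*/|\supp(y^*)|$ is feasible for it.

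Let $y$ be optimal. If $p^Ty=0$, return the zero step. Otherwise write $y=\sum_jg_j$ with circuits $g_j$ whose nonzero entries have the same signs as in $y$. Such a conformal decomposition is computable in polynomial time; see \cite{BBFK}. Since $\sum_j\gamma(g_j)=\gamma(y)\le1$, one of the vectors $g_j/\gamma(g_j)$ has profit at least $p^Ty$. It lies in $Q$, so it is a step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(a)]
Choose $t$ so that $\GG$ also excludes $t$-spiders. Suppose that a circuit has at least $D(kt+2)$ active vertices, and apply Lemma~\ref{lem:sunflower} to them. By Lemma~\ref{lem:tough}, the resulting set $B$ contains a column vertex $\omega$. Each of the $kt+2$ components contains a row vertex adjacent to $\omega$. That row vertex has a neighbor in the component, because the component is connected and contains a column vertex. This gives a $t$-spider, a contradiction.

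So every circuit has at most $kD(kt+2)$ nonzero entries, and Lemma~\ref{lem:ratio} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}(a)]
Let $S_1,\dots,S_m$ be the nonempty parts of the support of a circuit in the diagonal blocks. Let $\nu_j\ge1$ be the nullity of $S_j$ in its block. The linking rows reduce the total nullity by at most $r$, so $\sum_j\nu_j\le r+1$. Moreover, $|S_j|\le s+\nu_j\le(s+1)\nu_j$. The support therefore has size at most $(r+1)(s+1)$, and Lemma~\ref{lem:ratio} applies.
\end{proof}

\subsection{Structures without bouquets and loaded spindles}

Call a row vertex \emph{heavy} if it is a pole of a $2t$-spindle, and call a column vertex a \emph{hub} if it is the center of a $2t$-spider. Both properties can be tested in polynomial time. The next lemma shows that a circuit meets few heavy vertices, and that a small set separates them from its hubs.

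\begin{lemma}\label{lem:separate}
Suppose that $G$ contains no $t$-bouquet and no loaded $t$-spindle. Let $y$ be a circuit, and let $Y$ be the set of heavy vertices that have an active neighbor. There is an active set $X\supseteq Y$, of size polynomial in $k$, such that no component of $G-X$ adjacent to $Y$ contains an active hub.
\end{lemma}

\begin{proof}
We work in the component of $G$ that contains the active vertices. Put $N=kt+t^2+2$.

First we show that $|Y|<D(N)$. Otherwise Lemma~\ref{lem:sunflower} gives a set $B$ and components $K_1,\dots,K_N$, with a vertex $\rho_j\in Y\cap K_j$ for each $j$. The set $B$ contains a column vertex. Indeed, if it did not, each $K_j$ would contain an active neighbor of $\rho_j$, contradicting Lemma~\ref{lem:tough}.

Take a $2t$-spindle with poles $\rho_j$ and $\zeta_j$. Fewer than $t$ of its paths have an inner vertex in $B$. The interiors of the others lie in $K_j$, and $\zeta_j\in K_j\cup B$. Assign $j$ to $\zeta_j$ if $\zeta_j\in B$, and to any column vertex of $B$ otherwise. Some column vertex $\omega\in B$ receives at least $t$ indices. Together with the corresponding components it forms a $t$-bouquet, a contradiction.

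Next we show that, if $Y\ne\emptyset$, the graph $G-Y$ has fewer than $|Y|D(N)$ disjoint paths from active hubs to neighbors of $Y$. Otherwise there are $D(N)$ paths from distinct active hubs to one vertex $\rho\in Y$, disjoint except for $\rho$. Apply Lemma~\ref{lem:sunflower} to these hubs to obtain $B$ and $K_1,\dots,K_N$, and choose one of the hubs in each $K_j$.

Fewer than $t$ of the chosen hubs have a path that meets $B-\rho$. So two paths from different components reach $\rho$ without meeting $B-\rho$, which forces $\rho\in B$. By Lemma~\ref{lem:tough}, the set $B$ also contains a column vertex $\omega$. Each chosen hub has at least $t$ legs that avoid $B$, and these lie in its component. This is a loaded $t$-spindle, a contradiction.

By Menger's theorem, at most $D(N)^2$ vertices separate the active hubs from the neighbors of $Y$ in $G-Y$. Let $X$ consist of these vertices, the set $Y$, and one active vertex.
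\end{proof}

\begin{lemma}\label{lem:small}
Let $y$ be a circuit and $X$ a vertex set. If a component $K$ of $G-X$ contains no hub and no heavy vertex, then the number of active vertices in $K$ is bounded by a polynomial in $k$ and $|X|$.
\end{lemma}

\begin{proof}
Put $N=(k+2t)(|X|+t)+1$, and suppose that $K$ has at least $D(N)$ active vertices. Lemma~\ref{lem:sunflower}, applied within $K$, gives a nonempty set $B\subseteq K$ and $N$ active components of $G-(X\cup B)$ that are adjacent to all of $B$. A column vertex in $B$ would be a hub, by the argument in the proof of Theorem~\ref{thm:uniform}(a). So $B$ contains a row vertex $\rho$.

By Lemma~\ref{lem:tough}, at least $2t(|X|+t)$ of the components are adjacent to a column vertex of $X\cup B$. Hence $2t$ of them are adjacent to the same one. They are also adjacent to $\rho$, so $\rho$ is heavy, a contradiction.
\end{proof}

These lemmas split the instance into a part to which Lemma~\ref{lem:rep} applies and many parts in which the circuit is short. We now show how to optimize over both kinds together.

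\begin{lemma}\label{lem:round}
Fix $k$, $\beta$ and a bound on $|X|$, where $X$ is a given vertex set with $r$ rows and $s$ columns. Let $F$ be a given union of components of $G-X$ such that $F$ and its neighbors induce no $2t$-spindle. Call the other components \emph{bricks}. In polynomial time, one can find a step with the following guarantee. If some dd-step $y^*$ is not supported within $F$ and has at most $\beta$ nonzero entries in each brick, then the step found has profit at least
\[
\frac{p^Ty^*}{s+3\beta(r+1)}.
\]
\end{lemma}

\begin{proof}
We may assume $p^Ty^*>0$. Then $y^*$ has maximal length in its direction and is therefore rational. Let $z^*$ be its restriction to the columns of $X$. We list polynomially many column sets. One of them will have nullity at most $s+3\beta(r+1)$ and support a vector in $\ker(A)\cap Q$ of profit at least $p^Ty^*$. Proposition~\ref{prop:nullity} then proves the lemma.

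\emph{The part $F$ and the dependent bricks.} The support of $y^*$ in $F$ is independent. By Lemma~\ref{lem:rep}, we can guess, among polynomially many choices, an independent set $S_F$ that satisfies (R1) for this part. By Lemma~\ref{lem:tough}, at most $r+1$ bricks are dependent. We guess these bricks and the support $S_0$ of $y^*$ in them, so $|S_0|\le\beta(r+1)$. Call the remaining bricks \emph{regular}.

\emph{Options.} An \emph{option} for a regular brick $K$ is a set of at most $\beta$ linearly independent columns of $A_{K,K}$, possibly empty. Number all options of all regular bricks by $j=1,2,\dots$, and let $K(j)$ be the brick of option $j$. An option $j$ for $K$ is \emph{feasible at $z$} if $A_{K,X}z+A_{K,K}y=0$ has a solution that is supported in the option and respects the bounds. This is a system of linear conditions on $z$, and the solution $y_j(z)$ is unique and linear in $z$. Put
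\[
\phi_j(z)=\bigl(A_{X,K}\,y_j(z),\ p^Ty_j(z)\bigr)\in\R^{r+1}.
\]
In each regular brick, $y^*$ equals $y_j(z^*)$ for some option $j$ feasible at $z^*$. Let $\phi^*$ be the sum of the corresponding vectors $\phi_j(z^*)$.

For $\mu\in\R^{r+1}$ and $\tau\in\R$, call an option \emph{preferred at $(z,\mu,\tau)$} if it is feasible at $z$ and maximizes $\tau^j-\mu^T\phi_j(z)$ among the feasible options of its brick. The set of preferred options depends only on the signs of polynomially many polynomials, of polynomial degree, in $s+r+2$ variables. By Proposition~\ref{prop:signs}, we can list all sets of preferred options. For each, we output the column set consisting of the columns of $X$, the sets $S_F$ and $S_0$, and all preferred options.

\emph{One of these sets is good.} Fix a transcendental number $\tau$. For the analysis only, consider the following LP over the options feasible at $z^*$:
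\[
\max\Bigl\{\sum_j\tau^j\lambda_j:\ \sum_j\lambda_j\phi_j(z^*)=\phi^*,\ \ \sum_{j:K(j)=K}\lambda_j=1\text{ for all regular }K,\ \ \lambda\ge0\Bigr\}.
\]
It is feasible and bounded. Let $\lambda$ be optimal, and let $(\mu,\eta)$ be an optimal dual solution, so that $\eta_{K(j)}+\mu^T\phi_j(z^*)\ge\tau^j$ for all $j$. By complementary slackness, equality holds on the support of $\lambda$, and hence for at least one option of every regular brick. So the options with equality are exactly those preferred at $(z^*,\mu,\tau)$.

The columns of this LP that belong to preferred options are linearly independent. Indeed, they are rational, so a dependency could be chosen with rational coefficients $a_j$. Multiplying it by $(\mu,\eta)$ would give $\sum_ja_j\tau^j=0$, which is impossible. Hence the number of preferred options exceeds the number of regular bricks by at most $r+1$. Call a brick \emph{tied} if it has several preferred options. The tied bricks have at most $2(r+1)$ preferred options in total.

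Let $S$ be the column set listed for $(z^*,\mu,\tau)$. In $y^*$, replace the part in each regular brick $K$ by $\sum_{j:K(j)=K}\lambda_jy_j(z^*)$, and replace the part in $F$ by the solution given by (R1). The result is supported in $S$, lies in $\ker(A)\cap Q$, and has profit at least $p^Ty^*$.

Finally, consider a kernel vector supported in $S$ that vanishes on $X$, on $S_0$ and on the tied bricks. These are at most $s+3\beta(r+1)$ linear conditions. In every other regular brick $K$, the vector is supported in one option and annihilated by $A_{K,K}$, so it vanishes there. It is then supported in the independent set $S_F$, and so it is zero. This bounds the nullity of $S$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Choose $t$ so that $\GG$ excludes $t$-paths, $t$-bouquets and loaded $t$-spindles. Let $y^*\ne0$ be a dd-step. Guess the sets $Y\subseteq X$ of Lemma~\ref{lem:separate}; for fixed $k$ there are polynomially many choices. Call a component of $G-X$ \emph{near} if it is adjacent to $Y$.

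Delete all heavy vertices outside $Y$ together with their neighbors, and all hubs in near components. No active vertex is deleted, and every deleted row vanishes on the remaining columns. So $y^*$ is a step of the smaller instance, and every step of the smaller instance is a step of the original one.

Let $F$ be what remains of the components that are not near. Neither $F$ nor its remaining neighbors include a heavy vertex, so they induce no $2t$-spindle. The bricks are the components of what remains of the near components. They contain no hub and no heavy vertex. By Lemma~\ref{lem:small}, applied to the smaller instance, $y^*$ has at most $\beta$ nonzero entries in each brick, where $\beta$ is polynomial in $k$. Since $X$ is active, $y^*$ is not supported within $F$. Lemma~\ref{lem:round} now gives a ratio polynomial in $k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}(b)]
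Apply Lemma~\ref{lem:round} with $F=\emptyset$ and with $X$ consisting of the two linking groups. Here $r,s,\beta\le k$, so the ratio is at most $k+3k(k+1)$.
\end{proof}

\section{Inapproximability of \ddsp}\label{sec:hard}

All lower bounds that assume $\PP\ne\NP$ come from one reduction. Its source is the following $\NP$-complete problem.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textsc{Subset Sum}\\[2pt]
\emph{Input:} Positive integers $a_0,a_1,\dots,a_m$.\\
\emph{Decide:} Is there a set $I\subseteq\{1,\dots,m\}$ with $\sum_{i\in I}a_i=a_0$?}}
\end{center}

Put $N=1+\sum_{i=1}^m a_i$, and let $L$ and $M$ be positive integers. The instance $\mathcal I(L,M)$ has a variable $z\in[0,1]$ and $L$ \emph{copies} of the following system, which share only $z$. For each $i\in\{1,\dots,m\}$ there is an \emph{item}, consisting of variables $w_i,\bar w_i\in[0,1]$ with
\begin{equation}\label{eq:item}
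w_i+\bar w_i=z.
\end{equation}
Each of the two variables $w\in\{w_i,\bar w_i\}$ has $M$ \emph{detectors}. A detector has its own variables $d\in[0,1]$ and $d'\in[0,N]$, and the equation
\begin{equation}\label{eq:detector}
d-d'=z-Nw.
\end{equation}
Finally, each copy has the equation
\begin{equation}\label{eq:sum}
\sum_{i=1}^m\Bigl(a_iw_i-\frac{a_0}{m}z\Bigr)=0.
\end{equation}
The starting point is $0$. The profit is the sum of all variables $d$, minus $LM(m-1)z$.

To fit the instance into a prescribed block graph, we allow \emph{auxiliary variables}. Each has zero profit and bounds $\pm(N+a_0)$, and is defined by one new equation in terms of earlier variables. It equals either $z$ or a sum of some of the $m$ terms in one equation \eqref{eq:sum}. It may be used in place of that expression.

\begin{lemma}\label{lem:gap}
With or without auxiliary variables, the profit of a dd-step in $\mathcal I(L,M)$ is at least $LM$ if the \textsc{Subset Sum} instance has a solution, and at most $1$ otherwise.
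\end{lemma}

\begin{proof}
Let $I$ be a solution. Set $z=1$, and set $w_i=1$ for $i\in I$ and $w_i=0$ otherwise. In a detector for $w$, set $(d,d')=(1,0)$ if $w=0$, and $(d,d')=(0,N-1)$ if $w=1$. This vector is feasible and has profit $LMm-LM(m-1)=LM$. Its support contains only one variable of each pair $\{w_i,\bar w_i\}$ and each pair $\{d,d'\}$. So a kernel vector supported within it is determined by $z$, and the vector is a circuit.

Now suppose that there is no solution, and consider any step. The two columns of a detector are negatives of each other, so they support a circuit. If both are nonzero in the step, they form its entire support, and the profit is at most $1$.

Otherwise $d=\max\{0,z-Nw\}$ in every detector. If $z=0$, the profit is zero, so assume $z>0$. One of $w_i,\bar w_i$ is at least $z/2\ge z/N$. Hence the detectors of an item earn at most $Mz$, and they earn nothing unless $w_i/z$ is at distance less than $1/N$ from $0$ or $1$. If this held for all items of a copy, rounding the values $w_i/z$ would change $\sum_ia_iw_i/z=a_0$ by less than $1$, and would give a solution. So every copy earns at most $M(m-1)z$, and the profit is at most zero.
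\end{proof}

An approximation with ratio below $LM$ therefore decides \textsc{Subset Sum}. It remains to place $\mathcal I(L,M)$ in the graphs of Definition~\ref{def:obstructions}. To \emph{carry} an expression along a path that starts at a column vertex, we put an auxiliary variable for it into each later column vertex, and the defining equation into the row vertex just before.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}(b) and \ref{thm:sharp}(b)]
Path lengths in $\GG$ are bounded. So there is a fixed length such that members of $\GG$ contain arbitrarily large spindles with all paths of this length. Take such a spindle with $Lm$ paths, one for each item.

Place $z$ in the column pole, and carry it along each path to the last column vertex. Place the item and its detectors there, with \eqref{eq:item} and \eqref{eq:detector} in the preceding row vertex. Place the $L$ equations \eqref{eq:sum} in the row pole, where each term uses the auxiliary variable for $z$ that lies next to its item.

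All groups have size at most $\max\{L,4M+3\}$. So we may take $L=k$ and $M=\lfloor(k-3)/4\rfloor$, and apply Lemma~\ref{lem:gap}. If the paths have length three, the matrix is a 4-block matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We show that, for any $g\ge 1$, one of $\mathcal I(g,1)$ and $\mathcal I(1,g)$ can be realized in $\GG$ with $k=8$ and $n=O(mg)$, in time polynomial in $g$ and the input size. This suffices. For $0<\epsilon<1$ and $g=m^{\lceil2/\epsilon\rceil}$ we have $n^{1-\epsilon}=O(g/m)$, so Lemma~\ref{lem:gap} applies once $m$ is large.

\emph{Paths.} We use $\mathcal I(g,1)$. Place the items in consecutive column vertices, one copy after another, and carry $z$ along the path. With each item, place its four detector variables and an auxiliary variable for the partial sum of \eqref{eq:sum} up to that item. This makes eight variables. The preceding row vertex receives \eqref{eq:item}, two equations \eqref{eq:detector}, and the at most two defining equations. For the last item of a copy, it also receives the equation stating that the sum is zero.

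From now on we may assume that path lengths in $\GG$ are bounded.

\emph{Bouquets.} Take a sufficiently large bouquet. In each of its subgraphs, choose a path $P$ from $\omega$ to the column pole of the spindle; $P$ is trivial if the pole is $\omega$. Keep $m$ paths of the spindle that have equal length and whose interiors avoid $P$.

Up to isomorphism, the resulting piece is determined by $m$ and its \emph{type}: the length of $P$, the common length of the spindle paths, and the position of the row pole on $P$, if it lies there. There are finitely many types. So for all $g$ and $m$ we can obtain $g$ pieces of the same type. A type that is available for $(g,m)$ is available for all smaller values, so one type is available for all values. The reduction uses this fixed type.

We use $\mathcal I(g,1)$, with one copy per piece. Place $z$ in $\omega$, carry it along each path $P$, and fill each spindle as in the previous proof. This takes at most seven variables or equations per vertex.

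\emph{Loaded spindles.} In each subgraph of a sufficiently large loaded spindle, choose a path from $\omega$ to the center of the spider and a path from the center to $\rho$. Keep $g$ legs that meet these paths only in the center. The union of the two paths has bounded size. As before, we may therefore fix its isomorphism type once and for all, and obtain $m$ pieces of this type.

We use $\mathcal I(1,g)$, with one item per piece. Place $z$ in $\omega$ and carry it to each center, where we place $w_i$ and $\bar w_i$. Each leg receives one detector for $w_i$ and one for $\bar w_i$, and one leg also receives \eqref{eq:item}. Carry the $i$-th term of \eqref{eq:sum} from the center towards $\rho$, and place \eqref{eq:sum} in $\rho$. All groups have size at most four.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(a)]
Put $k=7mM$ and use $\mathcal I(k,M)$. Give each copy its own variable for $z$, and equate these variables by $k-1$ linking rows. Each copy is then a diagonal block with at most $k$ rows and columns. The gap in Lemma~\ref{lem:gap} is $kM=k^2/(7m)$. For $M=m^{\lceil2/\epsilon\rceil}$, this is at least $mk^{2-\epsilon}/7$.
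\end{proof}

Spiders alone do not accommodate equation \eqref{eq:sum}. However, when the block size is a parameter, the center of a spider can hold the entire solution of a hard problem.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
If $\GG$ has paths, the claim follows from Theorem~\ref{thm:main}(c), since $\PP=\NP$ implies $\mathsf{FPT}=\mathsf{W[1]}$. So let $\GG$ have spiders. We reduce from the $\mathsf{W[1]}$-hard problem of deciding whether a graph on $\{1,\dots,m\}$ has a clique of size $q\ge2$ \cite{DF}.

The center holds $z\in[0,1]$ and $v_1,\dots,v_q\in[0,m]$. For all $i<j$ and every ordered pair $(a,a')$ of adjacent vertices, there are $M$ legs. Each has its own variables $e,e',h,h'\in[0,m]$, $d\in[0,1]$ and $d'\in[0,4m]$, and the equations
\[
e-e'=v_i-az,\qquad h-h'=v_j-a'z,\qquad d-d'=z-2(e+e'+h+h').
\]
The starting point is $0$, and the profit is the sum of all $d$ minus $M\bigl(\binom q2-1\bigr)z$. The block size is $k=\max\{q+1,6\}$.

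Given a clique, let $z=1$ and let $v_1,\dots,v_q$ be its vertices. Solve the equations with at most one nonzero variable in each of the three pairs of each leg. The profit is $M$. In the legs that belong to the clique, $e$, $e'$, $h$ and $h'$ vanish. So in any kernel vector within this support, $z$ determines all $v_i$, and then all other variables. Hence the vector is a circuit.

Conversely, suppose that there is no clique. A step in which $d$ and $d'$ are both nonzero in some leg has no other nonzero entry, and has profit at most $1$. In any other step, $d>0$ implies $d\le z$, $|v_i-az|<z/2$ and $|v_j-a'z|<z/2$. For each $i$, at most one $a$ satisfies $|v_i-az|<z/2$. So each pair $i<j$ earns at most $Mz$, and some pair earns nothing because there is no clique. The profit is then at most zero.

We have $n=O(Mq^2m^2)$, so $M=(qm)^{\lceil3/\epsilon\rceil}$ proves the claim.
\end{proof}

\section{Open Problems}\label{sec:open}

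Our classification allows arbitrary rational entries, and the reduction from \textsc{Subset Sum} needs exponentially large ones. Which block structures become tractable when the entries of $A$ are bounded integers, as is customary in block-structured integer programming?

Theorem~\ref{thm:main}(c) assumes $k\ge8$. For $k=1$ one would have to classify all classes of entrywise sparsity patterns, and further behaviors may appear. Is there such a class on which the best ratio is logarithmic?

Finally, the exponents $C(\GG)$ in Theorems~\ref{thm:main}(b) and \ref{thm:uniform}(a) come from crude counting. For 4-block and $n$-fold programs, respectively, the right exponent is $2$. Can it be read off from $\GG$ in general?

\end{document}
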